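# Ecological Regression with Identification by Functional Form

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ecological inference (EI) seeks group-specific rates from precinct totals. With linear contextual effects the district level rate is only partially identified. A logistic link restores identification, but the resulting estimates are known to be unstable. We determine the exact order of this instability. With $p$ precincts, the minimax error for the district level rate is of order $p^{-1/14}$, and nonlinear least squares attains it. The local minimax rate at every parameter value is one of $p^{-1/2}$, $p^{-1/6}$, $p^{-1/10}$, $p^{-1/12}$ and $p^{-1/14}$, and we determine which. Slow rates hold throughout Goodman's model and the neighborhood model. An error of size $\epsilon$ in the functional form costs $\epsilon^{1/7}$, however many precincts are observed. We also give finite sample confidence intervals whose length has the optimal order at every parameter value. No smooth symmetric link improves on $p^{-1/14}$. No smooth link at all improves on $p^{-1/10}$, a rate that the log link attains.

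MSC2010 Classification Codes: 62P25, 62J02, 62C20

## 1 Introduction

In ecological inference we observe, for each of $p$ precincts, the share $X_i$ of voters in one group and the share $T_i$ of votes for a candidate. The goal is the candidate's share $B$ of that group's vote in the whole district. Without assumptions, only the bounds of Duncan and Davis (1953) are available. Goodman (1953) obtains a point estimate when neither group's behavior depends on $X_i$. The neighborhood model of Freedman et al. (1991) obtains a different one by assuming that the two groups behave alike within a precinct.

Jiang, King, Schmaltz and Tanner (2018; hereafter JKST) let each group's mean rate be linear in $X_i$. One coefficient is then not identified, and they bound it. Their closing section considers replacing the two lines by logistic curves, which appears to make bounds unnecessary. They set this alternative aside, citing the warning of Achen and Shively (1995, p. 117) and Wakefield (2004, Section 1.3) that such estimates are unstable and depend on the chosen form.

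This paper asks how much the logistic curves actually reveal about $B$, and whether another curve would reveal more. To our knowledge the warning has remained qualitative. Later work on EI has obtained bounds from sign restrictions (Elzayn et al. 2025) and point estimates from covariate adjustment (McCartan and Kuriwaki 2025). See Kuriwaki and McCartan (2026) for a review.

Slow rates under singular information are familiar in other models (Rotnitzky et al. 2000; Ho and Nguyen 2019), including softmax mixtures of sigmoid experts (Nguyen, Ho and Rinaldo 2024). Heinrich and Kahn (2018) showed for finite mixtures that pointwise and minimax rates can differ, as they do here. Closest in spirit are Yang and Wu (2026), who find a tenth-root rate for logistic regression with measurement error. As in that literature, we pass to statistical rates through a modulus of continuity (Donoho and Liu 1991). That passage is standard. The new work is to find the modulus for the contextual model, uniformly over two parameter values that may approach each other and the singular set at different speeds.

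There are three contributions:

1. We find the local minimax rate for $B$ at every parameter value of the logistic model, allowing for misspecification. The worst rate is $p^{-1/14}$.
2. We give a confidence interval that is valid in finite samples and has the optimal order of length at each parameter value.
3. We show that the best rate among all smooth links is $p^{-1/10}$, and that the best among symmetric links is $p^{-1/14}$.

Section 2 defines the model. Section 3 bounds the error in its coefficients by the error in the regression curve. Sections 4 and 5 apply this bound to estimation and to confidence intervals. Section 6 gives examples, Section 7 treats other links, and Section 8 concludes. The two longer proofs are in the Appendices.

## 2 A logistic contextual model

Let $\beta_i^b,\beta_i^w\in[0,1]$ be the unobserved rates of the two groups in precinct $i$, which has size $N_i$. Then

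$$T_i=X_i\beta_i^b+(1-X_i)\beta_i^w,\qquad B=\sum_i\omega_i\beta_i^b,\qquad \omega_i=\frac{N_iX_i}{\sum_jN_jX_j}.$$

We condition throughout on the $X_i$ and $N_i$.

**Assumption 1** (Design.) *There are a constant $c_0>0$ and 24 disjoint closed intervals in $(0,1)$, none depending on $p$, such that each interval contains at least $c_0p$ of the $X_i$. Also, $\min N_i\ge c_0\max N_i$.*

The $X_i$ need not come near 0 or 1. If they are sampled independently from any density, the condition on them holds almost surely for large $p$.

Let $g(t)=1/(1+e^{-t})$. We identify $\theta=(b_0,b_1,w_0,w_1)$ with the pair of functions $u(x)=b_0+b_1x$ and $v(x)=w_0+w_1x$. Fix a compact set $K\subset\mathbb R^4$ and a tolerance $\epsilon\in[0,1]$.

**Assumption 2** (Logistic contextual effects.) *The pairs $(\beta_i^b,\beta_i^w)$ are independent across precincts. For some $\theta\in K$ and all $i$,*

$$|E\beta_i^b-g(u(X_i))|\le\epsilon,\qquad |E\beta_i^w-g(v(X_i))|\le\epsilon .$$

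Call this set of laws $\mathcal M(K,\epsilon)$. The model discussed by JKST has $\epsilon=0$. As in their paper, only the means are modeled. When $\epsilon=0$, we have $ET_i=f_\theta(X_i)$ and $EB=B(\theta)$, where

$$f_\theta(x)=x\,g(u(x))+(1-x)\,g(v(x)),\qquad B(\theta)=\sum_i\omega_i\,g(u(X_i)).$$

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $p$ or $\epsilon$. Assumption 1 gives $\sum_i\omega_i^2\lesssim 1/p$ and $\sum_i\omega_i(1-X_i)\gtrsim1$.

We first confirm that identification holds without exceptions. The use of complex poles follows Fefferman (1994).

**Proposition 1.** *If $f_\theta=f_{\tilde\theta}$ on an interval, then $\theta=\tilde\theta$.*

Proof: Put $U=g(u)-g(\tilde u)$ and $V=g(v)-g(\tilde v)$. Then $xU+(1-x)V=0$ as meromorphic functions. If $b_1\neq0$, the function $g(u)$ has simple poles at the nonreal points $\{(2j+1)\pi \mathrm i-b_0\}/b_1$, each with the real residue $1/b_1$. At a nonreal $x$, the numbers $x$ and $1-x$ are linearly independent over $\mathbb R$. Hence all residues of $U$ and $V$ vanish.

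Comparing residues and the real parts of poles shows that either $u=\tilde u$ or both are constant. So $U$ is constant, and likewise $V$. The identity then forces $U=V=0$. Q.E.D.

## 3 Bounds on the parameter $\theta$

### 3.1 Intuition

In the linear model, adding $t(1-x)$ to one group's mean and subtracting $tx$ from the other's leaves the regression of $T_i$ unchanged. On the logit scale the same move is visible, but sometimes only faintly. For $u=t(1-x)$ and $v=-tx$,

$$f_\theta(x)=\tfrac12-\tfrac{t^3}{48}\,x(1-x)(1-2x)+O(t^5).$$

Thus $B(\theta)$ moves by order $t$ while the regression moves by order $t^3$. If both competing parameters are free to move, further terms can cancel.

Such cancellation occurs on three planes:

- the *Goodman plane*, where $u$ and $v$ are constant;
- the *neighborhood plane*, where $u=v$;
- the *mirror plane*, where $u=-v$, so that the two mean rates sum to one.

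Call $\theta$ *flat* if $u=v$ is constant, and *polarized* if $u=-v$ is constant. These two lines consist of the points on more than one plane. Write $\mu=g(b_0)$, and define $\kappa(\theta)$ as follows.

| Location of $\theta$ | $\kappa(\theta)$ |
|---|---|
| on none of the planes | 1 |
| on exactly one plane | 3 |
| flat or polarized, with $\mu(1-\mu)<1/12$ | 5 |
| flat or polarized, with $1/12\le\mu(1-\mu)<1/4$ | 6 |
| $\theta=0$ | 7 |

Also put $\nu(\theta)=1$ off the planes, $\nu(\theta)=3$ at flat points, and $\nu(\theta)=2$ elsewhere.

### 3.2 Theory

Write $\|h\|=\max_{0\le j\le5}\sup_{[0,1]}|h^{(j)}|$ and $\kappa_K=\max_{\theta\in K}\kappa(\theta)$. The next proposition is the central step. It is proved in Appendix A.

**Proposition 2.** *(a) Uniformly over $\theta,\tilde\theta\in K$,*

$$\|f_\theta-f_{\tilde\theta}\|\gtrsim|\theta-\tilde\theta|^{\kappa_K}.$$

*(b) For each fixed $\theta^*\in K$, uniformly over $\theta\in K$,*

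$$\|f_\theta-f_{\theta^*}\|\gtrsim|\theta-\theta^*|^{\nu(\theta^*)}.$$

To describe the extremal cases, put $y=2x-1$. Call $(\theta,\tilde\theta)$ a *matched pair* if $u=\tilde u$ at $x=1$ and $v=\tilde v$ at $x=0$. Equivalently, for affine functions $P,Q$ of $y$ and real numbers $d,\delta$,

$$u=P+z_1,\quad \tilde u=P-z_1,\quad v=Q+z_2,\quad \tilde v=Q-z_2,\qquad z_1=d(1-y),\quad z_2=-\delta(1+y). \tag{1}$$

**Definition 1.** A *family of order $k$* consists of matched pairs $(\theta_d,\tilde\theta_d)$, one for each small $d>0$, that converge to a common point as $d\to0$ and satisfy $0<\delta\asymp d$ and $\sup_{[0,1]}|f_{\theta_d}-f_{\tilde\theta_d}|=O(d^k)$.

**Proposition 3.** *Let $\theta^*\in\mathbb R^4$.*

*(a) Every neighborhood of $\theta^*$ contains a family of order $\kappa(\theta^*)$.*

*(b) There is a family of order $\nu(\theta^*)$ with $\tilde\theta_d=\theta^*$.*

Appendix B constructs these families. It remains to connect the norm $\|\cdot\|$ with the observed precincts. Write $\|h\|_p^2=p^{-1}\sum_ih(X_i)^2$.

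**Lemma 1.** *For $h=f_\theta-f_{\tilde\theta}$, we have $\|h\|_p\gtrsim\|h\|$ uniformly over $\theta,\tilde\theta\in K$.*

Proof: Multiplying $h$ by $(1+e^u)(1+e^{\tilde u})(1+e^v)(1+e^{\tilde v})$ changes both norms by bounded factors. The product is

$$H=x(e^u-e^{\tilde u})(1+e^v)(1+e^{\tilde v})+(1-x)(e^v-e^{\tilde v})(1+e^u)(1+e^{\tilde u}).$$

This is a sum of 12 exponentials $e^{\lambda_jx}$ with affine coefficients and bounded real $\lambda_j$. It therefore solves $\prod_j(\partial_x-\lambda_j)^2H=0$. By Rolle's theorem, a nonzero solution has at most 23 real zeros.

Let $I_1,\dots,I_{24}$ be the intervals of Assumption 1. Then $\max_l\min_{I_l}|H|>0$ for every nonzero solution. Solutions depend continuously on the $\lambda_j$ and on their 24 initial values, which we may normalize to a unit vector. Compactness gives $\max_l\min_{I_l}|H|\gtrsim\|H\|$. Each $I_l$ contains at least $c_0p$ precincts. Q.E.D.

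## 4 Applying the $\theta$-bound to estimate the district level parameter

Let $\hat\theta$ be a measurable minimizer of $\sum_i\{T_i-f_\theta(X_i)\}^2$ over $K$. Define the minimax risk

$$\mathcal R(K,\epsilon)=\inf_{\hat B}\ \sup_{\mathcal M(K,\epsilon)}E|\hat B-B|,$$

where $\hat B$ ranges over all estimators based on the aggregate data.

**Proposition 4** (Minimax rate.) *The least squares estimator satisfies*

$$\sup_{\mathcal M(K,\epsilon)}E|B(\hat\theta)-B|\lesssim(p^{-1/2}+\epsilon)^{1/\kappa_K}.$$

*If $\kappa_K$ is attained in the interior of $K$, then*

$$\mathcal R(K,\epsilon)\asymp(p^{-1/2}+\epsilon)^{1/\kappa_K}.$$

*In particular, $\mathcal R(K,\epsilon)\asymp p^{-1/14}+\epsilon^{1/7}$ whenever $0$ is interior to $K$.*

Since $\kappa$ is upper semicontinuous, this gives the rate $p^{-1/(2\kappa(\theta^*))}$ on every sufficiently small closed ball around any $\theta^*$ when $\epsilon=0$.

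Proof: *Upper bound.* For any numbers $a_i$, substituting $h(X_i)=h(0)+\int_0^1h'(t)1(X_i\ge t)\,dt$ gives

$$\Big|\frac1p\sum_ia_ih(X_i)\Big|\le2\|h\|\,\sup_t\Big|\frac1p\sum_ia_i1(X_i\ge t)\Big|. \tag{2}$$

Define

$$\Delta(\theta)=\sup_t\Big|\frac1p\sum_i\{T_i-f_\theta(X_i)\}1(X_i\ge t)\Big|.$$

Let $\theta$ be as in Assumption 2. Ordering the precincts by $X_i$ and applying Doob's $L^2$ inequality gives $E\Delta(\theta)\le p^{-1/2}+\epsilon$.

For $h=f_{\hat\theta}-f_\theta$, the definition of $\hat\theta$ and (2) give

$$\|h\|_p^2\le\frac2p\sum_i\{T_i-f_\theta(X_i)\}h(X_i)\le4\|h\|\Delta(\theta).$$

Lemma 1 and Proposition 2(a) now yield $|\hat\theta-\theta|\lesssim\Delta(\theta)^{1/\kappa_K}$. The function $B(\cdot)$ is Lipschitz, and $E|B-B(\theta)|\lesssim p^{-1/2}+\epsilon$. Jensen's inequality completes the upper bound.

*Lower bound.* Take a family of order $k=\kappa_K$ in $K$, by Proposition 3(a). Choose $c>0$ so that $g(u),g(v)\in[2c,1-2c]$ for all $\theta\in K$ and $x\in[0,1]$. Let the $\xi_i$ be independent, with density $c^{-1}\cos^2\{\pi t/(2c)\}$ on $[-c,c]$. Let $\mathbb P_\theta$ be the law of

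$$\beta_i^b=g(u(X_i))+\xi_i,\qquad\beta_i^w=g(v(X_i))+\xi_i .$$

Then $T_i=f_\theta(X_i)+\xi_i$, and

$$B-\sum_i\omega_iT_i=\psi(\theta):=\sum_i\omega_i(1-X_i)\{g(u(X_i))-g(v(X_i))\}.$$

Estimating $B$ is therefore equivalent to estimating the nonrandom number $\psi(\theta)$. By (1), $\psi(\theta_d)-\psi(\tilde\theta_d)\gtrsim d$.

The square root of the noise density is Lipschitz with compact support. The squared Hellinger distance between the two laws of each $T_i$ is thus $O(d^{2k})$. Hence the total variation distance between the two laws of the data is

$$O(\sqrt p\,d^k). \tag{3}$$

Take $d=c_1p^{-1/(2k)}$ with $c_1$ small. Le Cam's two-point inequality gives $\mathcal R\gtrsim p^{-1/(2k)}$.

If $\epsilon>0$, take instead $d=c_1\epsilon^{1/k}$, so that $h=f_{\theta_d}-f_{\tilde\theta_d}$ satisfies $|h|\le\min(\epsilon,c)$. Modify $\mathbb P_{\tilde\theta_d}$ by adding $h(X_i)$ to both $\beta_i^b$ and $\beta_i^w$. The new law lies in $\mathcal M(K,\epsilon)$ and still has $B-\sum_i\omega_iT_i=\psi(\tilde\theta_d)$. Its data have exactly the same distribution as under $\mathbb P_{\theta_d}$. Thus $\mathcal R\gtrsim\epsilon^{1/k}$. Q.E.D.

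**Remark 1.** The slow rates persist with integer vote counts. Suppose that the $N_i$ are bounded and that both groups are present in each precinct. Under $\tilde\theta_d$, let the two counts be independent binomials. To obtain the means of $\theta_d$, move signed mass $N_ih(X_i)$ from the count pair $(0,0)$ to $(0,1)$. Then move mass $N_iX_i\{g(u)-g(\tilde u)\}(X_i)$ from $(0,1)$ to $(1,0)$. All cell probabilities are bounded below, so both moves are possible for small $d$. Only the first affects the total, so (3) holds again. For $k>1$, the $O(p^{-1/2})$ fluctuation of $B$ is negligible against $B(\theta_d)-B(\tilde\theta_d)\gtrsim d$, and the lower bound $p^{-1/(2k)}$ follows for large $p$.

## 5 Conservative confidence intervals for $B$

In this section $\epsilon=0$. Fix $\alpha\in(0,1/2)$, and put

$$q=\sqrt{\tfrac12\log(4/\alpha)},\qquad s_p=\Big(\sum_i\omega_i^2\Big)^{1/2},\qquad\hat K=\{\theta\in K:\Delta(\theta)\le q/\sqrt p\}.$$

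Define

$$CI=\Big[\min_{\theta\in\hat K}B(\theta)-qs_p,\ \max_{\theta\in\hat K}B(\theta)+qs_p\Big],$$

with $CI$ empty if $\hat K$ is empty. Intersecting it with the Duncan–Davis bound does not affect coverage.

**Proposition 5.** *(a) Under every law in $\mathcal M(K,0)$, $CI$ contains $B$ with probability at least $1-\alpha$.*

*(b) Fix $\theta^*\in K$. Under every law with parameter $\theta^*$, the expected length of $CI$ is $\lesssim p^{-1/(2\nu(\theta^*))}$.*

*(c) If $\theta^*$ is interior to $K$, every interval with property (a) has expected length $\gtrsim p^{-1/(2\nu(\theta^*))}$ under $\mathbb P_{\theta^*}$.*

Proof: (a) Let $\theta$ be the true parameter. By Hoeffding's (1963) inequality and its version for maxima of partial sums, the events $|B-B(\theta)|>qs_p$ and $\Delta(\theta)>q/\sqrt p$ each have probability at most $2e^{-2q^2}=\alpha/2$.

(b) Let $\theta\in\hat K$ and $h=f_\theta-f_{\theta^*}$. Taking $a_i=h(X_i)$ in (2) gives $\|h\|_p^2\le2\|h\|\{q/\sqrt p+\Delta(\theta^*)\}$. By Lemma 1 and Proposition 2(b),

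$$\sup_{\theta\in\hat K}|\theta-\theta^*|\lesssim\{q/\sqrt p+\Delta(\theta^*)\}^{1/\nu(\theta^*)}.$$

Take expectations and use Jensen's inequality.

(c) We use a two-point argument, as in Low (1997). Take the family of Proposition 3(b), with $d=c_1p^{-1/(2\nu(\theta^*))}$ and $c_1$ so small that (3) is at most $1/2-\alpha$. Under $\mathbb P_{\theta^*}$, the interval then contains both $\sum_i\omega_iT_i+\psi(\theta^*)$ and $\sum_i\omega_iT_i+\psi(\theta_d)$ with probability at least $1/2-\alpha$. These points are $\gtrsim d$ apart. Q.E.D.

## 6 Analytic and numerical examples

**Example 1.** Suppose there are no contextual effects, and the two groups have mean rates $0.5$ and $0.9$. Goodman's regression then has error of order $p^{-1/2}$. Allowing for logistic contextual effects lengthens the optimal confidence interval to order $p^{-1/4}$. The local minimax error is of order $p^{-1/6}$.

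**Example 2.** Suppose the regression of $T_i$ on $X_i$ is a constant $\mu$, as in Example 1 of JKST. For uniform $X_i$ and equal $N_i$, their bound has limiting width $\frac23\min(\mu,1-\mu)$. In the logistic model the optimal interval shrinks at the rate $p^{-1/6}$. The local minimax rate is $p^{-1/14}$ at $\mu=1/2$. It is $p^{-1/12}$ for the other $\mu$ with $|\mu-1/2|\le1/\sqrt6\approx0.408$, and $p^{-1/10}$ for more extreme $\mu$.

**Example 3.** This example is a numerical illustration, and no proof depends on it. Taking $d=0.3$ in the family (10) of Appendix B gives

$$u=0.684672-0.331672x,\qquad v=0.353001-0.868328x,$$
$$\tilde u=-0.515328+0.868328x,\qquad\tilde v=0.353001+0.331672x.$$

For uniform $X_i$ and equal $N_i$, the district level rates of the two groups are about $(0.614,0.516)$ under $\theta$, and $(0.516,0.614)$ under $\tilde\theta$. The two models thus disagree about which group favors the candidate more. Yet their regression curves differ by only about $10^{-6}$. The gap at $x=3/4$, near its maximum, is $1.2\times10^{-6}$. With smooth noise of standard deviation $0.05$, telling them apart takes billions of precincts. The 459 datasets of JKST together contain about 2.4 million units.

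## 7 Generality and limitations

Now let the *link* $g$ be any $C^\infty$ function from an open interval into $(0,1)$ with $g'>0$. Assume that $u$ and $v$ map $[0,1]$ into that interval for all $\theta\in K$. Write $\mathcal R_g$ for the corresponding minimax risk.

**Proposition 6.** *(a) For every link, if a flat point is interior to $K$, then $\mathcal R_g(K,\epsilon)\gtrsim p^{-1/10}+\epsilon^{1/5}$.*

*(b) If $g(-t)=1-g(t)$ and $0$ is interior to $K$, then $\mathcal R_g(K,\epsilon)\gtrsim p^{-1/14}+\epsilon^{1/7}$. This includes the probit link.*

*(c) For the log link, $g(t)=e^t$ on $t<0$, we have $\mathcal R_g(K,\epsilon)\lesssim p^{-1/10}+\epsilon^{1/5}$.*

Proof: The lower bound in Proposition 4 applies to any link with a family of order $k$. Appendix B.1 gives families of order 5 for (a) and of order 7 for (b).

For (c), the difference $h=f_\theta-f_{\tilde\theta}$ is already a sum of exponentials with affine coefficients, so the proof of Lemma 1 applies. Proposition 1 holds because the functions $xe^{\lambda x}$ and $(1-x)e^{\lambda x}$, over distinct $\lambda$, are linearly independent. Appendix A.3 proves Proposition 2(a) with exponent 5. The upper bound of Proposition 4 then carries over. Q.E.D.

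These results have limits. At a fixed parameter off the three planes the logistic model has the usual root-$p$ rate, although the constant cannot stay bounded near the planes. We determine exponents but not leading constants. The lower bounds concern a model for the means in which each group has its own slope. Restricting the slopes, or specifying the full distribution of $(\beta_i^b,\beta_i^w)$ as in King (1997), can add information. For the probit link we have proved only the lower bound.

## 8 Discussion

The warning of Achen and Shively and of Wakefield has two parts: instability, and dependence on the chosen form. Proposition 4 shows that one exponent governs both. At the worst-case rate, halving the error takes $2^{14}$ times as many precincts and a functional form that is $2^7$ times as accurate.

The exceptional parameters form a set of measure zero, but that set contains both Goodman's model and the neighborhood model. An analyst who introduces logistic curves to accommodate these two hypotheses is therefore working where the curves are least informative. This supports reporting bounds, as JKST do, even when a nonlinear model is formally identified. The corresponding exponents for three or more groups remain open.

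## Appendix A: Proof of Proposition 2

Put $\phi(z)=z/\sinh z$ and

$$\Psi(P,z)=\phi(z)(\cosh P+\cosh z)=1+\cosh P+\tfrac16(2-\cosh P)z^2+O(z^4). \tag{4}$$

The logistic function satisfies $g(P+z)-g(P-z)=z/\Psi(P,z)$. For a matched pair, write $h=f_\theta-f_{\tilde\theta}$, $\Psi_1=\Psi(P,z_1)$ and $\Psi_2=\Psi(Q,z_2)$. When $\rho=d/\delta$ is positive, also write

$$G=\Psi_1-\rho\Psi_2,\qquad L=\log\Psi_1-\log\Psi_2-\log\rho .$$

Then

$$h=\frac{1-y^2}2\Big(\frac d{\Psi_1}-\frac\delta{\Psi_2}\Big)=-\frac{(1-y^2)\delta}{2\Psi_1\Psi_2}\,G=\frac{(1-y^2)d}{2\Psi_1}\,(1-e^L). \tag{5}$$

### A.1 A linear independence lemma

The *$n$-jet* of a function of $\tau$ is its Taylor polynomial of degree $n$ at 0. In this subsection let $P=a+r\tau$ and $z=\sqrt D\,\tau$, with $D\ge0$ and $(r,D)\ne(0,0)$. Put $C=\cosh P$, $A=\cosh a$, $S=\sinh a$ and $R=r^2$. Define

$$F_1=\phi(z)(1+C\cosh z)=1+C+\frac{2C-1}6z^2+\frac{7-8C}{360}z^4+O(z^6),$$

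$$F_2=\sinh P,\qquad F_3=\tau\sinh P,$$

$$F_4=\frac{3\tau}{z^2}(C+\cosh z-F_1)=\tau\Big\{2-C+\frac{1+C}{15}z^2+\frac{13-8C}{1260}z^4+O(z^6)\Big\}.$$

When $D=0$, the series defines $F_4$.

We can write $\Psi(P,z)=\Phi(P^2,z^2)$, where $\Phi(W,Z)$ is analytic near $[0,\infty)^2$. Differentiation gives, at $(W,Z)=(P^2,z^2)$,

$$\Phi-2Z\Phi_Z=\phi F_1,\qquad2P\Phi_W=\phi F_2,\qquad6\tau\Phi_Z=\phi F_4. \tag{6}$$

Also $\Phi_W(0,z^2)=\phi(z)/2$.

**Lemma 2.** *(i) Suppose $(a,r)\ne(0,0)$. The $n$-jets of $F_1,\dots,F_4$ are linearly independent for $n=3$ if $A>5$, for $n=4$ if $A>1$, and for $n=5$ in all cases.*

*(ii) If $a=r=0$, the 5-jets of $F_1,F_4,1,\tau,\tau^2$ are linearly independent.*

Proof: First let $A>1$. Consider four linear functionals of $F$: the number $SF'(0)-ArF(0)$, and the coefficients of $1$, $\tau$ and $\tau^2$ in $F''-RF$. They depend on the jets of order 1, 2, 3 and 4, respectively. All four vanish on $F_2$, while $F_2(0)\neq0$. On the columns $F_1,F_3,F_4$ they take the values

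$$\begin{pmatrix}-r(1+A)&S^2&(2-A)S\\[2pt]\frac{2A-1}3D-R&2Ar&-2rS\\[2pt]2DrS&2RS&-2(1+A)\big(R-\frac D5\big)\\[2pt]\frac{10A+1}6DR+\frac{7-8A}{30}D^2&ArR&rS\big(\frac{4D}5-R\big)\end{pmatrix}. \tag{7}$$

It suffices to show that the first three rows have rank 3 when $A>5$, and that the whole matrix has rank 3 when $A>1$. Using $S^2=A^2-1$, the determinant of rows 1, 2, 3 is $2(1+A)\Gamma_1$, and that of rows 1, 2, 4 is $-rS\,\Gamma_2$, where

$$\Gamma_1=(5-A)R^2-\Big\{\frac{(A+1)^2}5+(A-1)(2A-1)\Big\}RD-\frac{(A^2-1)(2A-1)}{15}D^2,$$

$$\Gamma_2=\frac45(A+1)^2RD+(2A-1)\Big\{R^2+\frac{2(4A+1)}3RD+\frac{(2A-1)(2A-3)}{15}D^2\Big\}.$$

If $A>5$, then $\Gamma_1<0$. Suppose next that $A>1$ and $\Gamma_1=0$. Then $R>0$ and $4R^2\ge(5-A)R^2\ge\frac45RD$, so $R\ge D/5$. Since $(2A-1)(2A-3)\ge-1$, the expression in braces in $\Gamma_2$ is at least $R^2+\frac{10}3RD-\frac1{15}D^2>0$. The second determinant is therefore nonzero.

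Now let $a=0$ and $r\ne0$. The functions $F_1$ and $F_3$ are even, with leading terms $2$ and $r\tau^2$. The functions $F_2$ and $F_4$ are odd, with

$$\frac{F_2}r=\tau+\frac R6\tau^3+\frac{R^2}{120}\tau^5+\cdots,$$

$$F_4=\tau+\Big(\frac{2D}{15}-\frac R2\Big)\tau^3+\Big(\frac{D^2}{252}+\frac{DR}{30}-\frac{R^2}{24}\Big)\tau^5+\cdots.$$

The cubic terms agree only if $D=5R$. In that case the quintic coefficient of $F_4$ is $113R^2/504\ne R^2/120$. This proves (i).

In case (ii), $D>0$. The even function $F_1$ has quartic coefficient $-D^2/360$, and the odd function $F_4$ has cubic coefficient $2D/15$. Both are nonzero. Q.E.D.

### A.2 The logistic link

**Step 1: Reduction to matched pairs.** Suppose that (a) or (b) fails. By compactness and Proposition 1, there is a sequence of distinct pairs $\theta,\tilde\theta$, both converging to some $\theta^*=(u^*,v^*)\in K$, with

$$\|h\|=o(|\theta-\tilde\theta|^k).$$

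For (a) we may take $k=\kappa(\theta^*)$, since $\kappa(\theta^*)\le\kappa_K$. For (b), $\tilde\theta=\theta^*$ and $k=\nu(\theta^*)$. We suppress the sequence index and pass to subsequences freely.

Evaluating $h$ at $x=0$ and $x=1$ gives $|u(1)-\tilde u(1)|+|v(0)-\tilde v(0)|\lesssim\|h\|$. Shift the intercepts of $u$ and $v$ to make the pair matched. This changes $\theta$ and $f_\theta$ by $O(\|h\|)$. Hence we may assume (1), with $\|h\|=o\{(|d|+|\delta|)^k\}$.

At $y=0$, (5) gives $d/\Psi_1-\delta/\Psi_2=o(|d|+|\delta|)$. So $\rho=d/\delta$ converges to some $\rho^*\in(0,\infty)$. Using (5) again,

$$G,\ L\text{ and their first five derivatives are }o(|d|^{k-1}),\text{ uniformly on }|y|\le\tfrac12. \tag{8}$$

In the limit, $1+\cosh u^*=\rho^*(1+\cosh v^*)$ on an interval, and hence on $\mathbb R$. If one of $u^*,v^*$ is constant, so is the other. Otherwise, comparing minima over $\mathbb R$ gives $\rho^*=1$, and then $u^*=\pm v^*$. Thus $\theta^*$ lies on one of the three planes. This disposes of the case $k=1$.

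Steps 2 and 3 treat (a), where now $k\ge3$. Step 4 treats (b).

**Step 2: Rescaling.** Put $\eta=\max(|P'|,|Q'|,|d|)$, with derivatives in $y$. Let $\tau=\eta y$ and $D=d^2/\eta^2$. Then

$$P=a+r\tau,\qquad Q=\bar a+\bar r\tau,\qquad z_1^2=D(\tau-\eta)^2,\qquad z_2^2=\rho^{-2}D(\tau+\eta)^2,$$

with $\max(r^2,\bar r^2,D)=1$. We may assume that $a,\bar a,r,\bar r,D$ converge. Note that $\eta$ is bounded and $D\eta\to0$.

By (8) and $|d|\le\eta$, the 2-jet of $G$ in $\tau$ tends to zero. In the next display all letters denote limits, with $\bar A=\cosh\bar a$, $\bar S=\sinh\bar a$ and $J=D/(1+A)^2$. By (4), the three coefficients of the 2-jet give

$$1+A=\rho^*(1+\bar A),\qquad\frac{rS}{1+A}=\frac{\bar r\bar S}{1+\bar A},$$

$$\frac{3Ar^2}{1+A}+J(2-A)(1+A)=\frac{3\bar A\bar r^2}{1+\bar A}+J(2-\bar A)(1+\bar A).$$

Suppose $A<\bar A$. Squaring the second equation shows that, in the third, the first term on the right equals the first term on the left times

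$$\frac{\bar A(A-1)}{A(\bar A-1)}<1.$$

Also, $(2-A)(1+A)$ is strictly decreasing for $A\ge1$. Hence $r=J=0$, and then $\bar r=0$. This contradicts $\max(r^2,\bar r^2,D)=1$. The case $A>\bar A$ is symmetric.

Therefore $A=\bar A$, $\rho^*=1$, and the limits satisfy $(\bar a,\bar r)=\pm(a,r)$. If $\theta^*$ lies only on the Goodman plane, this is already a contradiction. In the remaining cases, $G$ is unchanged when $Q$ is replaced by $-Q$. So we may assume that $P$ and $Q$ have the same limit $P^*$ as polynomials in $\tau$. Write $D^*$ for the limit of $D$.

**Step 3: Linearization.** We have the exact identities

$$G=(1-\rho)\Phi(Q^2,z_2^2)+(P^2-Q^2)\bar\Phi_W+(z_1^2-z_2^2)\bar\Phi_Z,$$

$$z_1^2-z_2^2=(1-\rho^{-2})D(\tau+\eta)^2-4D\eta\tau .$$

Here $\bar\Phi_W$ and $\bar\Phi_Z$ are the averages of the partial derivatives along the segment from $(Q^2,z_2^2)$ to $(P^2,z_1^2)$. Both endpoints converge, as polynomials in $\tau$, to $(P^{*2},D^*\tau^2)$.

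Form $\phi$ and the $F_j$ from $P^*$ and $D^*$. Since $P+Q\to2P^*$, (6) gives

$$G/\phi=(1-\rho)\{F_1+o(1)\}+(a-\bar a)\{F_2+o(1)\}+(r-\bar r)\{F_3+o(1)\}-\tfrac23D\eta\{F_4+o(1)\}.$$

Each $o(1)$ is a function whose 5-jet tends to zero. If $P^*\equiv0$, we instead expand $P^2-Q^2$ in powers of $\tau$. The two middle terms then become a linear combination of $1+o(1)$, $\tau+o(1)$ and $\tau^2+o(1)$.

Take $n=5$ if $\theta^*$ is off the Goodman plane, and $n=k-2$ if $\theta^*$ is flat or polarized. In the latter case the limit of $\cosh a$ is

$$\cosh b_0=\frac1{2\mu(1-\mu)}-1,$$

which exceeds 5 exactly when $\mu(1-\mu)<1/12$. In every case, Lemma 2 shows that the limiting $n$-jets are linearly independent.

The $n$-jet of $G$ is therefore at least a constant times the largest coefficient in the combination. In particular its norm is $\gtrsim D\eta=d^2/\eta$. By (8), its norm is also $o(|d|^{k-1}\eta^{-n})$. Hence

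$$\eta^{n-1}=o(|d|^{k-3}).$$

Off the Goodman plane, $k=3$ and $\eta$ is bounded away from zero. At a flat or polarized point, $n-1=k-3$ and $\eta\ge|d|$. Both cases are contradictions, which proves (a).

**Step 4: One parameter held fixed.** Now $P=u^*+z_1$ and $Q=v^*+z_2$. The identity $\Psi(t+z,z)=2\phi(z)\cosh(t/2)\cosh(t/2+z)$ gives

$$\log\Psi(t+z,z)=\log(1+\cosh t)+z\tanh\tfrac t2+z^2\big(\tfrac13-\tfrac12\tanh^2\tfrac t2\big)+O(z^3). \tag{9}$$

Put $t_u=\tanh(u^*/2)$ and $t_v=\tanh(v^*/2)$. Then

$$L=\log(\rho^*/\rho)+d(1-y)t_u+\delta(1+y)t_v+O(d^2).$$

Since $k\ge2$, (8) forces $\rho^*(1-y)t_u+(1+y)t_v$ to be constant in $y$. On the Goodman plane this means $\rho^*t_u=t_v$, that is, $\sinh u^*=\sinh v^*$. On the neighborhood plane the function is $2t_u$, and on the mirror plane it is $-2yt_u$. In each case constancy implies that $\theta^*$ is flat.

At a flat point, $k=3$ and $t_u=t_v=t_0$ is constant. From $L(0)=o(d^2)$ we get $\log\rho=(d+\delta)t_0+O(d^2)$, and hence $\delta=d-2t_0d^2+O(d^3)$. Then (9) gives

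$$L(y)-L(0)=\big\{-2t_0^2-4\big(\tfrac13-\tfrac12t_0^2\big)\big\}d^2y+O(d^3)=-\tfrac43d^2y+O(d^3).$$

This contradicts (8) and proves (b). Q.E.D.

### A.3 The log link

For $g=\exp$, (5) holds with $\Psi(P,z)=e^{-P}\phi(z)/2$. Suppose that Proposition 2(a) fails with exponent 5. The reduction in Step 1 gives (8) with $k=5$. But

$$L=Q-P-\log\rho+\log\phi(z_1)-\log\phi(z_2),\qquad\log\phi(z)=-\frac{z^2}6+\frac{z^4}{180}+O(z^6).$$

Hence $L'''(0)=-\frac2{15}(d^4+\delta^4)+O(d^6)$, which contradicts (8). Q.E.D.

## Appendix B: Construction of the families in Propositions 3 and 6

### B.1 General links

In (1), take $\delta=d$ and $Q(y)=P(-y)$. For any link,

$$h=(1-y^2)\,d\,\{M(y)-M(-y)\},\qquad M(y)=\frac12\int_{-1}^1g'\{P(y)+td(1-y)\}\,dt .$$

It suffices to make the odd part of $M$ small.

*Order 5 near a flat point.* If $g''$ vanishes identically near the given constant value of $u=v$, take $P$ equal to that value. Then $h=0$. Otherwise choose an arbitrarily close value $c$ with $g''(c)\ne0$, and let $P=c+sd^2y$. Then

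$$M(y)=g'(c)+d^2\{g''(c)sy+g'''(c)(1-y)^2/6\}+O(d^4).$$

The choice $s=g'''(c)/\{3g''(c)\}$ gives $h=O(d^5)$.

*Order 7 at the origin for a symmetric link.* Write $g'(t)=\gamma_0+\gamma_1t^2+\gamma_2t^4+O(t^6)$, and let $P=d(a+sy)$. Then

$$M=\gamma_0+\gamma_1(P^2+z_1^2/3)+\gamma_2(P^4+2P^2z_1^2+z_1^4/5)+O(d^6).$$

Its odd part is

$$2\gamma_1d^2\big(as-\tfrac13\big)y+4\gamma_2d^4\Big\{\big(a^3s+as-a^2-\tfrac15\big)y+\big(as^3+as-s^2-\tfrac15\big)y^3\Big\}+O(d^6).$$

If $\gamma_1=0$, take $a=s=5^{-1/4}$, so that the expression in braces vanishes. Otherwise take

$$s=\frac1{\sqrt5},\qquad a=\frac{\sqrt5}3\Big(1+\frac{64\gamma_2}{45\gamma_1}d^2\Big). \tag{10}$$

The expression in braces is then $-\frac{32}{135}y+O(d^2)$, and its contribution cancels the first term up to $O(d^6)$. In both cases $h=O(d^7)$. For the logistic link, $\gamma_2/\gamma_1=-1/6$.

### B.2 The remaining logistic cases

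*Part (a), orders 1 and 3.* Take $P=u^*$ and $Q=v^*$. The choice $\delta=d$ gives order 1. On any of the three planes, $\rho^*=(1+\cosh u^*)/(1+\cosh v^*)$ is constant. The choice $\delta=d/\rho^*$ gives $G=O(d^2)$ by (4), and hence order 3 by (5).

*Orders 5 and 7.* Flat points are covered by B.1. Replacing $Q$ by $-Q$ leaves $h$ unchanged, by (5). It turns a family near a flat point into one of the same order near the corresponding polarized point.

*Order 6.* By the last observation it suffices to treat a flat point $u=v=a$ with $1<A=\cosh a\le5$. Every neighborhood of a point with $A=5$ contains flat points with $1<A<5$, so assume $A<5$. Put $D=1$. As a quadratic in $R$, $\Gamma_1$ has a positive leading coefficient and a negative constant term. Choose $r$ so that $R=r^2$ is its positive root.

Let $\tau=dy$, $P=a+r\tau$, $Q=\bar a+\bar r\tau$ and $\delta=d/\rho$. Then

$$G=\Psi(a+r\tau,\ \tau-d)-\rho\,\Psi\{\bar a+\bar r\tau,\ (\tau+d)/\rho\}.$$

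This vanishes identically at $(\rho,\bar a,\bar r,d)=(1,a,r,0)$. By (6), its four partial derivatives there are $-\phi F_1$, $-\phi F_2$, $-\phi F_3$ and $-\frac23\phi F_4$. The upper left $2\times2$ minor of (7) equals

$$-(1+A)\{(1+A)R+(A-1)(2A-1)/3\}\ne0,$$

so the 2-jets of $F_1,F_2,F_3$ are linearly independent. The implicit function theorem gives analytic functions $\rho(d),\bar a(d),\bar r(d)$ for which the 2-jet of $G$ vanishes. Along this curve,

$$G=d\,\tau^3H(\tau,d)$$

with $H$ analytic.

The derivative of $G$ along the curve at $d=0$ is $\tau^3H(\tau,0)=\phi F$, where $F$ is a linear combination of $F_1,\dots,F_4$. Since $F$ has zero 2-jet, the first two functionals in (7) vanish on it. Since $\Gamma_1=0$ and the first two rows are independent, the third row is a combination of them. The third functional therefore vanishes on $F$ too, which gives $F'''(0)=0$.

Thus $H(0,0)=0$. For $|\tau|\le d$ we obtain $G=O(d^5)$, and so $h=O(d^6)$.

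*Part (b).* Fix $\tilde\theta=\theta^*$. The choice $\delta=d$ gives order 1. On the planes, $\delta=d/\rho^*$ gives $L=O(d)$ by (9), and hence order 2. At a flat point, $\delta=d-2t_0d^2$ with $t_0=\tanh(b_0/2)$ gives $L=O(d^2)$, and hence order 3. Q.E.D.
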